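\documentclass{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,braket}
\usepackage{algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\HT}{\mathrm{H}_q^{\mathrm{Tsa}}}
\newcommand{\Mean}{\mathsf{Mean}}
\newcommand{\Amp}{\mathsf{Amp}}
\newcommand{\clip}{\operatorname{clip}}

\title{Quantum Tsallis Entropy Estimation from Mean Estimation Alone}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gao, Xiong and Li (2026) gave two quantum algorithms that estimate the
$q$-Tsallis entropy of a distribution on $[n]$ to additive error
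$\varepsilon$ from purified query access. For $0<q\le\frac12$ they use
$\Ot((n/\varepsilon)^{1/(2q)})$ queries, by way of singular value
discrimination and transformation. For $\frac12<q<1$ they use
$\Ot(n^{1/2+1/(2q)}/\varepsilon^{1/(2q)}+n^{1-q}/\varepsilon)$ queries, by
way of multidimensional amplitude estimation. We derive both bounds from one
short multilevel Monte Carlo argument, whose only quantum ingredient is the
estimation of the mean of a real random variable. In the second regime the
simpler proof also gives the better bound
$\Ot(n/\varepsilon^{1/(2q)}+n^{1-q}/\varepsilon)$.
\end{abstract}

\section{Introduction}

The entropy of an unknown distribution can often be estimated at a lower cost
than the distribution itself. For $P=(p_1,\dots,p_n)$ and $0<q<1$, the
$q$-Tsallis entropy~\cite{Tsa88} is
\[
 \HT(P)=\frac{F_q(P)-1}{1-q},
 \qquad\text{where}\qquad
 F_q(P)=\sum_{i=1}^n p_i^q .
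\]
The obstacle to estimating it is the infinite slope of $p\mapsto p^q$ at the
origin.

Recent quantum algorithms deal with this obstacle by sorting the labels $i$
according to the size of $p_i$. Chen et al.~\cite{CGL+26} do the sorting
coherently and apply a separate quantum singular value transformation (QSVT)
to each class. Gao, Xiong and Li~\cite{GXL26} modify this scheme to obtain a
near-optimal bound for $q\le\frac12$. For $q>\frac12$ they design a second
algorithm, which lists the classes explicitly and runs multidimensional
amplitude estimation~\cite{vA21} on each. Much of both proofs is devoted to
the classes, so it is natural to ask:
\begin{center}
\emph{Can these bounds be proved without sorting the probabilities by size?}
\end{center}
We show that they can, and that one estimator serves both regimes.

\subsection{Main results}

The input is a purified oracle $U_P$ for $P$ (Definition~\ref{def:access}).
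The order $q$ is fixed, $n\ge2$, and $0<\varepsilon\le1$.

\paragraph{The regime $0<q\le\frac12$.}
We reprove \cite[Theorem~1.1]{GXL26}.

\begin{theorem}[Tsallis entropy estimation for $0<q\le\frac12$]\label{thm:low}
Let $0<q\le\frac12$. A quantum algorithm estimates $\HT(P)$ to additive error
$\varepsilon$, with probability at least $5/6$, using
\[
 \Ot\left(\left(\frac n\varepsilon\right)^{\frac1{2q}}\right)
\]
queries.
\end{theorem}

\paragraph{The regime $\frac12<q<1$.}
We prove a stronger form of \cite[Theorem~1.2]{GXL26}.

\begin{theorem}[Tsallis entropy estimation for $\frac12<q<1$]\label{thm:high}
Let $\frac12<q<1$. A quantum algorithm estimates $\HT(P)$ to additive error
$\varepsilon$, with probability at least $5/6$, using
\[
 \Ot\left(\frac{n}{\varepsilon^{\frac1{2q}}}
          +\frac{n^{1-q}}{\varepsilon}\right)
\]
queries.
\end{theorem}

The bound in \cite{GXL26} has $n^{\frac12+\frac1{2q}}$ in place of $n$ in the
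first term. That exponent exceeds $1$ because $q<1$, so
Theorem~\ref{thm:high} implies their bound for all $n$ and $\varepsilon$.
Table~\ref{tab:bounds} compares the results and the tools behind them.

\begin{table}[htbp]
\centering
\caption{Query bounds, up to logarithmic factors, and the results that each
proof imports.}
\label{tab:bounds}
\smallskip
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{lllp{5.2cm}}
\hline
Regime & Proof & Queries & Imported results\\
\hline
$0<q\le\frac12$ & \cite{GXL26} & $(n/\varepsilon)^{1/(2q)}$
 & QSVT, polynomial approximation, singular value discrimination,
   amplitude estimation\\
 & Theorem~\ref{thm:low} & $(n/\varepsilon)^{1/(2q)}$ & mean estimation\\
\hline
$\frac12<q<1$ & \cite{GXL26}
 & $n^{1/2+1/(2q)}/\varepsilon^{1/(2q)}+n^{1-q}/\varepsilon$
 & multidimensional amplitude estimation, mean estimation\\
 & Theorem~\ref{thm:high}
 & $n/\varepsilon^{1/(2q)}+n^{1-q}/\varepsilon$ & mean estimation\\
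\hline
\end{tabular}
\end{table}

\subsection{Techniques overview}

We regard $F_q(P)$ as a function of the amplitudes $\sqrt{p_i}$. Estimating an
amplitude to accuracy $2^{-j}$ takes about $2^j$ queries, \emph{whatever its
size}. Suppose that $f_1,\dots,f_n$ are $\alpha$-H\"older with constant $L$.
Pick a uniformly random label, and telescope $f_i(\sqrt{p_i})$ along estimates
of accuracy $1,\frac12,\frac14,\dots$. The $j$-th difference costs about $2^j$
queries to sample and has size about $L2^{-j\alpha}$. Spending $\Ot(T)$
queries on the mean of each difference gives $\sum_i f_i(\sqrt{p_i})$ to
within $O(nL/T^\alpha)$. This is Theorem~\ref{thm:holder}.

\paragraph{Proof techniques for $0<q\le\frac12$.}
The function $x^{2q}$ is $2q$-H\"older on all of $[0,1]$, so
Theorem~\ref{thm:low} is a special case. Small probabilities need no separate
treatment.

\paragraph{Proof techniques for $\frac12<q<1$.}
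We locate each amplitude to within $\delta$, one label at a time, and subtract
from $p_i^q$ the linear term of a nearby tangent. The linear terms add up to a
mean under $P$ with standard deviation at most $n^{1-q}$. What remains is
$2\delta^{2q-1}$-Lipschitz in the amplitude, and Theorem~\ref{thm:holder}
estimates its sum.

In \cite{GXL26} the error of the tangent approximation is discarded. This
calls for $\delta\approx(\varepsilon/n)^{1/(2q)}$, and their two-stage
multidimensional procedure is there to reach that accuracy. Since we estimate
this error, we can take $\delta\approx\varepsilon^{1/(2q)}$, and a plain loop
over the labels becomes affordable.

\subsection{Related work}

The telescoping sum is the multilevel Monte Carlo method of
Heinrich~\cite{Hei01} and Giles~\cite{Gil08}, which An et al.~\cite{ALL+21}
combined with quantum mean estimation. Closest to our argument is the work of
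Blanchet, Hamoudi, Szegedy and Wang~\cite{BHSW25}, who place a quantum
estimator inside each level to average a Lipschitz function of a conditional
mean. Theorem~\ref{thm:holder} is their scheme, adapted to H\"older functions
of an amplitude, and we prove it in full. Drawing a label and then estimating
its probability goes back to Bravyi, Harrow and Hassidim~\cite{BHH11}.
Montanaro~\cite{Mon15} and Li and Wu~\cite{LW19} nested this step in mean
estimation at a single accuracy.

From \cite{GXL26} we take the uniform choice of label and, for $q>\frac12$,
the tangent approximation with its variance bound $O(n^{2-2q})$. They trace
the tangent approximation to Chen and Wang~\cite{CW26}. Xiong, Gao, Wang and
Li~\cite{XGWL26} also prove the bound of Theorem~\ref{thm:low}, again with a
uniform label and the QSVT framework of \cite{CGL+26}. For $q>\frac12$, both
\cite{GXL26} and \cite{XGWL26} give the further bound
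$\Ot(n^{3/2-q}/\varepsilon)$, which Theorem~\ref{thm:high} improves when
$\varepsilon\ll n^{-q}$. For lower bounds, which we neither use nor reprove,
see \cite[Theorem~5.1]{CGL+26}.

Our contribution consists of two observations. H\"older continuity in the
amplitude can replace the sorting of probabilities, and estimating the tangent
remainder can replace multidimensional estimation.

\section{Preliminaries}

\subsection{Notations}

Logarithms are in base $2$, and $\Ot$ hides polylogarithmic factors and
constants depending on $q$. A real random variable $X$ has standard deviation
$\sigma(X)\le\|X\|_2=(\E X^2)^{1/2}$. For a closed interval $K$, let
$\clip_K(x)$ be the point of $K$ nearest to $x$; the map $\clip_K$ is
$1$-Lipschitz. We put
\[
 \eta=(1-q)\varepsilon .
\]
If $|\widehat F-F_q(P)|\le\eta$, then $(\widehat F-1)/(1-q)$ is within
$\varepsilon$ of $\HT(P)$.

\begin{definition}[Purified quantum access]\label{def:access}
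A purified oracle for $P$ is a unitary $U_P$ with
\[
 U_P\ket0\ket0=\sum_{i=1}^n\sqrt{p_i}\ket{\phi_i}\ket i
\]
for some unit vectors $\ket{\phi_i}$. A \emph{query} is one use of $U_P$ or
$U_P^\dagger$, possibly controlled.
\end{definition}

One query followed by a measurement gives a sample from $P$. Known real
functions can be evaluated to any precision without queries, and we treat such
arithmetic as exact.

\subsection{Quantum subroutines}

Say that a real random variable with finitely many values has \emph{cost} $C$
if it is the output of a quantum algorithm making at most $C$ queries. The
following is the only result that we import.

\begin{lemma}[Quantum mean estimation, Theorem~1.1 in \cite{KO23}]
\label{lem:mean}
Let $X$ have cost $C$, let $N\ge1$ be an integer, and let $0<\beta\le1/3$.
There is a quantum algorithm $\Mean(X,N,\beta)$ that makes
$O(CN\log(1/\beta))$ queries and outputs $\widehat\mu$ with
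\[
 \Pr\bigl[\,|\widehat\mu-\E X|>\sigma(X)/N\,\bigr]\le\beta .
\]
\end{lemma}

The theorem in \cite{KO23} counts controlled uses of a unitary circuit that
produces $X$, with arbitrary garbage, and of its inverse. As noted there,
random choices and intermediate measurements can be put in this form. In
particular, the algorithm producing $X$ may itself call $\Mean$.

Amplitude estimation~\cite{BHMT02} is a special case.

\begin{lemma}[Estimating one amplitude]\label{lem:amp}
For $i\in[n]$, $0<\rho\le1$ and $0<\beta\le1/3$, there is a quantum algorithm
$\Amp(i,\rho,\beta)$ that makes $O(\rho^{-1}\log(1/\beta))$ queries and
outputs $x\in[0,1]$ with $\Pr[\,|x-\sqrt{p_i}|>\rho\,]\le\beta$.
\end{lemma}

\begin{proof}
The indicator that a sample from $P$ equals $i$ has cost $1$, mean $p_i$, and
standard deviation at most $\sqrt{p_i}$. Apply Lemma~\ref{lem:mean} with
$N=\lceil1/\rho\rceil$, clip the result to $[0,1]$, and let $x$ be its square
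root. On success, $|x^2-p_i|\le\rho\sqrt{p_i}$. If $p_i=0$ this gives $x=0$.
Otherwise $|x-\sqrt{p_i}|=|x^2-p_i|/(x+\sqrt{p_i})\le\rho$.
\end{proof}

\section{H\"older sums and the estimator for $0<q\le\frac12$}

Both main theorems rest on the following estimator.

\begin{theorem}[H\"older sums of amplitudes]\label{thm:holder}
Let $0<\alpha\le1$ and $L>0$, and let $f_1,\dots,f_n\colon[0,1]\to\mathbb R$
be known functions with
\[
 |f_i(x)-f_i(y)|\le L|x-y|^\alpha\qquad\text{for all }x,y\in[0,1].
\]
For every $T\ge2$, Algorithm~\ref{alg:holder} makes $O(T\log^4T)$ queries
and, with probability at least $19/20$, estimates
$S=\sum_{i=1}^n f_i(\sqrt{p_i})$ to additive error $2nL/T^\alpha$.
\end{theorem}

\subsection{Main algorithm}

Let $I$ be uniform on $[n]$. Put $X_0=0$, and for $j\ge1$ let $X_j$ be the
output of a fresh run of $\Amp(I,2^{-j-1},4^{-j-1})$. Define
\[
 Y_j=nf_I(X_j),\qquad D_j=Y_j-Y_{j-1}.
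\]
To sample $D_j$ we draw one label $I$ and generate only $X_{j-1}$ and $X_j$.
Thus $D_j$ has cost $O(j2^j)$.

\begin{algorithm}[htbp]
\caption{Estimating a H\"older sum}\label{alg:holder}
\begin{algorithmic}[1]
\REQUIRE The oracle $U_P$, functions $f_1,\dots,f_n$, and $T\ge2$.
\STATE Set $J\gets\lceil\log T\rceil$.
\STATE For $j=1,\dots,J$, set
       $d_j\gets\Mean\bigl(D_j,\;3J\cdot2^{J-j},\;1/(20J)\bigr)$.
\RETURN $\widehat S=\sum_{i=1}^n f_i(0)+\sum_{j=1}^J d_j$.
\end{algorithmic}
\end{algorithm}

\subsection{Correctness and query complexity}

\begin{proof}[Proof of Theorem~\ref{thm:holder}]
\textbf{Error bound.}
Let $Y=nf_I(\sqrt{p_I})$, so that $\E Y=S$. Since $X_j$ and $\sqrt{p_I}$ lie
in $[0,1]$, Lemma~\ref{lem:amp} gives
$\E|X_j-\sqrt{p_I}|^2\le4^{-j-1}+4^{-j-1}\le4^{-j}$ for $j\ge1$. The bound
$4^{-j}$ is trivial for $j=0$. By the H\"older condition and the concavity of
$t\mapsto t^\alpha$,
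\begin{equation}\label{eq:strong}
 \|Y_j-Y\|_2
 \le nL\bigl(\E|X_j-\sqrt{p_I}|^{2\alpha}\bigr)^{1/2}
 \le nL\,2^{-j\alpha}.
\end{equation}
Hence $\sigma(D_j)\le\|Y_j-Y\|_2+\|Y_{j-1}-Y\|_2\le3nL\,2^{-j\alpha}$. With
probability at least $19/20$, all $J$ calls in line~2 succeed. In that case,
because $\alpha\le1$,
\begin{equation}\label{eq:level}
 |d_j-\E D_j|
 \le\frac{nL}{J}\,2^{-j\alpha-(J-j)}
 \le\frac{nL}{J}\,2^{-J\alpha}
 \qquad(1\le j\le J).
\end{equation}
Telescoping gives $\E Y_J=\sum_i f_i(0)+\sum_{j=1}^J\E D_j$. So
Eqs.~\eqref{eq:level} and~\eqref{eq:strong} yield
\[
 |\widehat S-S|
 \le|\widehat S-\E Y_J|+|\E Y_J-\E Y|
 \le2nL\,2^{-J\alpha}
 \le\frac{2nL}{T^\alpha}.
\]

\textbf{Query complexity.}
Level $j$ makes $O\bigl(j2^j\cdot J2^{J-j}\cdot\log(20J)\bigr)=O(2^JJ^3)$
queries. There are $J$ levels, and $2^J<2T$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

\begin{proof}
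For $0<2q\le1$ the function $x^{2q}$ is increasing and subadditive, so
$|x^{2q}-y^{2q}|\le|x-y|^{2q}$. Apply Theorem~\ref{thm:holder} with
\[
 f_i(x)=x^{2q},\qquad\alpha=2q,\qquad L=1,\qquad T=(2n/\eta)^{1/(2q)}.
\]
Then $S=F_q(P)$, the error is at most $\eta$ with probability at least
$19/20$, and the number of queries is
$O(T\log^4T)=\Ot\bigl((n/\varepsilon)^{1/(2q)}\bigr)$.
\end{proof}

\section{The estimator for $\frac12<q<1$}

\subsection{The slope of the tangent remainder}

The tangent to $p\mapsto p^q$ at $p=b^2$ has slope $qb^{2q-2}$. Removing this
linear term leaves a function of the amplitude that is nearly flat close to
$b$, uniformly in $b$.

\begin{lemma}[Slope of the remainder]\label{lem:slope}
Let $\frac12<q<1$, $b>0$, and $g_b(x)=x^{2q}-qb^{2q-2}x^2$. Then
\[
 0\le g_b'(x)\le2(b-x)^{2q-1}\qquad\text{for }0\le x\le b.
\]
\end{lemma}

\begin{proof}
Put $s=2q-1\in(0,1)$ and $t=x/b\in[0,1]$. Then $g_b'(x)=2qb^s(t^s-t)$, and
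$0\le t^s-t\le1-t\le(1-t)^s$.
\end{proof}

\subsection{Complete estimator and query complexity}

Given $b_1,\dots,b_n>0$, let $W=qb_i^{2q-2}$ with $i$ drawn from $P$. This
random variable has cost $1$, and we have the exact identity
\begin{equation}\label{eq:split}
 F_q(P)=\E W+\sum_{i=1}^n g_{b_i}(\sqrt{p_i}).
\end{equation}
Algorithm~\ref{alg:high} chooses each $b_i$ slightly above $\sqrt{p_i}$ and
then estimates the two terms.

\begin{algorithm}[htbp]
\caption{Estimating Tsallis entropy when $\frac12<q<1$}\label{alg:high}
\begin{algorithmic}[1]
\REQUIRE The oracle $U_P$, $\frac12<q<1$, and $0<\varepsilon\le1$.
\STATE Set $\eta\gets(1-q)\varepsilon$ and $\delta\gets\eta^{1/(2q)}$.
\STATE For each $i\in[n]$, set
       $b_i\gets\Amp\bigl(i,\delta/2,1/(20n)\bigr)+\delta/2$ and
       $K_i\gets[\max\{0,b_i-\delta\},\,b_i]$.
\STATE Set $\widehat\mu\gets
       \Mean\bigl(W,\lceil2n^{1-q}/\eta\rceil,1/20\bigr)$.
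\STATE Obtain $\widehat S$ from Algorithm~\ref{alg:holder} with
       $f_i=g_{b_i}\circ\clip_{K_i}$ and $T=8n/\delta$.
\RETURN $(\widehat\mu+\widehat S-1)/(1-q)$.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:high}]
Every $b_i$ is positive, and with probability at least $19/20$ we have
$\sqrt{p_i}\in K_i$ for all $i$. Fix such an outcome of line~2.

\textbf{Error bound.}
Using $b_i^2\ge p_i$ and $q<1$, and then the concavity of $t\mapsto t^{2q-1}$,
\[
 \sigma(W)^2\le\sum_{i=1}^n p_i\,b_i^{4q-4}
 \le\sum_{i=1}^n p_i^{2q-1}\le n^{2-2q}.
\]
So $|\widehat\mu-\E W|\le\eta/2$ with probability at least $19/20$.

By Lemma~\ref{lem:slope}, $|g_{b_i}'|\le2\delta^{2q-1}$ on $K_i$. Therefore
the functions $f_i$ satisfy the hypothesis of Theorem~\ref{thm:holder} with
$\alpha=1$ and $L=2\delta^{2q-1}$. Also
$f_i(\sqrt{p_i})=g_{b_i}(\sqrt{p_i})$, since $\sqrt{p_i}\in K_i$. So with
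probability at least $19/20$,
\[
 \Bigl|\widehat S-\sum_{i=1}^n g_{b_i}(\sqrt{p_i})\Bigr|
 \le\frac{2n\cdot2\delta^{2q-1}}{8n/\delta}
 =\frac{\delta^{2q}}2=\frac\eta2 .
\]
When both estimates succeed, Eq.~\eqref{eq:split} gives
$|\widehat\mu+\widehat S-F_q(P)|\le\eta$.

\textbf{Success probability.}
The failure probabilities of lines~2, 3 and~4 add up to at most $3/20<1/6$.

\textbf{Query complexity.}
Lines~2 and~4 each make $\Ot(n/\delta)=\Ot(n/\varepsilon^{1/(2q)})$ queries.
Line~3 makes $O(n^{1-q}/\eta)$ queries, which is $O(n^{1-q}/\varepsilon)$ for
fixed $q$.
\end{proof}

\section{Discussion}

Both upper bounds of \cite{GXL26} follow from Theorem~\ref{thm:holder}: the
first directly, and the second after a linear term is subtracted. We have
counted only queries and have not optimized the logarithmic factors. Our
circuits hold numerical estimates in quantum registers, so they need more
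workspace than the framework of \cite{CGL+26}, which adds only a constant
number of qubits to its encoding of $P$.

For $\frac12<q<1$, the first term of Theorem~\ref{thm:high} still exceeds the
term $(n/\varepsilon)^{1/(2q)}$ in the known lower bound. The ratio is
$n^{1-1/(2q)}$, down from $\sqrt n$ in \cite{GXL26}. We do not know the
optimal dependence on $n$ in this term.

\section*{Declaration of AI Use}

This paper, including its proofs, was written by an AI language model.

\end{document}
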